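\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\lmax}{\ell_{\max}}
\newcommand{\lmin}{\ell_{\min}}

\title{Planning with Features that are Good Only for Good Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Lattimore, Szepesv\'ari and Weisz (2020) showed that planning with a generative model is tractable when $d$ features approximate the action-value functions of all policies to within $\eps$. It is known to be intractable when only the optimal policy is represented. We locate the boundary. Suppose the features are accurate only for the $\delta$-optimal policies. In discounted problems with horizon $H$ there is a threshold at $\delta\asymp\eps H\sqrt d$. Above it, polynomially many samples give error $O(\eps H\sqrt d)$, as if every policy were represented. Below it by any unbounded factor, they can leave error $\Omega(H)$. The main idea is that every value function lies on a line through the value functions of two near-optimal policies. The idea extends to average reward, which those authors left open. With bounded diameter and no mixing assumption, polynomially many samples give a stationary policy whose gain is within $O(\eps\sqrt d)$ of optimal from every state. This order is optimal. The diameter cannot be replaced by the span of the optimal bias, even with five exact features.
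\end{abstract}

\section{Introduction}
Lattimore et al.\ (2020), following Du et al.\ (2020), regard linear features as ``good'' when they approximate the action-value function of every policy with uniform error $\eps$. They prove that $d$ good features allow planning in discounted problems with a number of samples independent of the size of the MDP. The price is that the error is inflated by $\sqrt d$ and by a power of the horizon $H$.

This asks a great deal of the features, since most policies are ones that nobody wants to execute. Yet representing the optimal policy alone is not enough (Weisz et al., 2021). The argument also relies on discounting, and its authors ask whether anything similar holds for the average cost.

We answer both questions. The features need only represent the policies that the planner would be content to return, and in discounted problems this neighbourhood of the optimum cannot be shrunk by more than a constant factor. The positive half may be unexpected, because the planner starts far from the optimum and nothing is assumed about the policies it evaluates on the way.

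Section~\ref{sec:setup} defines features that are good up to a radius $\delta$. Section~\ref{sec:neg} shows that they can be useless when $\delta\ll\eps H\sqrt d$. Section~\ref{sec:pos} shows that a radius of order $\eps H\sqrt d$ gives the same accuracy as an infinite one. Section~\ref{sec:avg} treats average reward.

\paragraph{Related work}
With all policies represented, Lattimore et al.\ (2020) obtain error $O(\eps H^2\sqrt d)$. Yin et al.\ (2022) and Weisz et al.\ (2022) improve this to $\tilde O(\eps H\sqrt d)$ with only local access to the simulator, and the latter prove a nearly matching lower bound. These analyses apply the approximation assumption to every iterate, however poor. Our algorithm is the confident policy iteration of Weisz et al.\ (2022) with an adaptive threshold. In layered finite-horizon problems, backward induction (Du et al., 2020) only rolls out policies that are already nearly optimal on the later layers. A stationary problem has no last layer to start from.

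Our lower bound borrows the hidden action of Weisz et al.\ (2021), and the use of shifted inner products as transition probabilities from Wang et al.\ (2021). The new requirement is that the features stay accurate on a neighbourhood of the right size. Dadashi et al.\ (2019) showed that changing a policy in one state moves its value function along a line. Our lines change the policy in many states at once and come from optimal stopping. They are related in spirit to the skipping of unimportant states by Weisz et al.\ (2023). Errors proportional to suboptimality have been studied as an assumption by Liu et al.\ (2024); here a bound of that kind is a conclusion. Work on average reward is discussed in Section~\ref{sec:avg}.

\paragraph{Notation}
The maximum norm is $\|\cdot\|$, and $\spn(f)=\max f-\min f$. Inequalities between vectors, and the maximum or minimum of two vectors, are taken coordinatewise. Scalars are identified with constant vectors. The notation $\tilde O$ hides logarithmic factors.

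\section{Problem setup}\label{sec:setup}
An MDP has $S$ states, $A$ actions, a transition matrix $P\in\R^{SA\times S}$ and rewards $r\in[0,1]^{SA}$. Policies are stationary and may randomise. A policy $\pi$ induces a reward vector $r_\pi$ and a transition matrix $P_\pi$ on states. A planner receives a feature matrix $\Phi\in\R^{SA\times d}$, samples the reward and next state at state-action pairs of its choice, and returns a policy. We assume the range of $\Phi$ contains the constants, which costs at most one feature, and write
\[
e(f)=\min_{\theta\in\R^d}\|f-\Phi\theta\|\,.
\]

For a discount factor $\gamma$, let $H=1/(1-\gamma)$ and let $V^\pi,Q^\pi,V^*,Q^*$ be the usual value functions. A policy is $\delta$-optimal if $V^\pi\ge V^*-\delta$. Its largest advantage is
\[
\alpha(\pi)=\max_{s,a}\big(Q^\pi(s,a)-V^\pi(s)\big)\,.
\]
The performance difference identity gives $\|V^*-V^\pi\|\le H\alpha(\pi)$.

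\begin{definition}\label{def:good}
The features are $(\eps,\delta)$-good if $e(Q^\pi)\le\eps$ for every $\delta$-optimal policy $\pi$.
\end{definition}

The radius $\delta=\infty$ gives the assumption of Lattimore et al.\ (2020), and $\delta=0$ asks only that $Q^*$ be nearly linear.

The planner uses a core set $\cC$ of $q$ state-action pairs and a number $\lambda\ge1$ such that
\begin{equation}\label{eq:core}
\|\Phi\theta\|\le\lambda\max_{x\in\cC}|(\Phi\theta)(x)|\qquad\text{for all }\theta\in\R^d\,.
\end{equation}
One can always take $\lambda=\sqrt{2d}$ and $q=\tilde O(d)$. Indeed, after removing dependent columns, there is a distribution on $\tilde O(d)$ rows of $\Phi$ whose second moment matrix $\Sigma$ satisfies $\phi^\top\Sigma^{-1}\phi\le2d$ for every row $\phi$ (Kiefer and Wolfowitz, 1960; Todd, 2016, Lemma~3.9). By Cauchy--Schwarz, its support satisfies \eqref{eq:core}. This use of optimal design is due to Lattimore et al.\ (2020).

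\section{Negative result}\label{sec:neg}
When the radius is too small, the planner loses a constant fraction of the largest possible value, no matter how small $\eps$ is.

\begin{theorem}\label{thm:neg}
Let $\gamma\ge1/2$, let $p$ be prime, let $2\le t\le p/20$ be an integer and let $d=2p^2+1$. There is a family of MDPs sharing one $d$-dimensional feature matrix such that:
\begin{enumerate}
\item[(i)] In each MDP the features are $\big(\eps,\ \eps H\sqrt d/(10t)\big)$-good for every $\eps\ge0$.
\item[(ii)] For any planner using at most $p^{t+1}/2$ samples, there is an MDP in the family where its output is $H/4$-optimal with probability less than $2/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
The actions are the $N=p^{t+1}$ polynomials of degree at most $t$ over $\mathbb F_p$. Let $B_j\subset\mathbb F_p^2$ be the graph of $j$. Each graph has $p$ points and distinct graphs share at most $t$, as in the codes of Kautz and Singleton (1964). Put
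\[
b=\frac t{p+t}\,,\qquad w_{jk}=\frac{|B_j\cap B_k|+t}{p+t}\,.
\]
Then $w_{jj}=1$ and $w_{jk}\in[b,2b]$ for $j\ne k$. Define $\kappa$ and $H'$ by
\[
\gamma\kappa=\frac{2b}{H(\gamma-2b)}\le\frac{5t}{pH}\,,\qquad H'=\frac1{1-\gamma(1-\kappa)}\ge\frac{4H}5\,.
\]
These satisfy $\gamma^2\kappa H'=2b$.

There is one MDP for each hidden action $z$. The states are the points $x\in\mathbb F_p^2$, a state $y_j$ for each action $j$, and an absorbing state $\bot$.
\begin{itemize}
\item Action $j$ at a point $x$ stays at $x$ with probability $1-\kappa$. Otherwise it moves to $y_j$ if $x\in B_j$ and $j\ne z$, and to $\bot$ if not.
\item Action $k\ne j$ at $y_j$ moves to a uniform point of $B_k$ with probability $w_{jk}/(2b)$, and otherwise to $\bot$. Action $j$ at $y_j$ moves to $\bot$.
\item Action $z$ earns reward $1$ at the points of $B_z$. All other rewards are zero.
\end{itemize}

We first find $V^*$. Let $V(\bot)=0$ and $V(x)=H'\max_j\one\{x\in B_j\}w_{jz}$, which equals $H'$ on $B_z$ and is at most $2bH'$ at other points. Define $V(y_j)$ by the Bellman optimality equation. For $j\ne z$, action $z$ at $y_j$ is worth $\gamma H'w_{jz}/(2b)\ge\gamma H'/2$, and any other action is worth at most $\gamma H'(t/p+2b)\le3\gamma H'/20$. Hence $\gamma\kappa V(y_j)=w_{jz}$. For every $j$, including $z$, the backup of $V$ at $(x,j)$ is therefore
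\[
\gamma(1-\kappa)V(x)+\one\{x\in B_j\}w_{jz}\,.
\]
Its maximum over $j$ is $V(x)$, so $V=V^*$.

It follows that every $\delta$-optimal policy satisfies
\[
\big|Q^\pi(x,j)-\gamma(1-\kappa)V^\pi(x)-\one\{x\in B_j\}w_{jz}\big|\le\gamma\kappa\delta\,.
\]
Let $\theta\in\R^{2p^2}$ list the values $V^\pi(x)$ and the indicator of $B_z$. Both subtracted terms are linear in $\theta$, with coefficients independent of $z$ and $\pi$, because $w_{jz}=\langle\one_{B_j}+t/p,\one_{B_z}\rangle/(p+t)$. The same holds for $Q^\pi(y_j,k)$ and $Q^\pi(\bot,k)$. Take these coefficients and a constant as the features. Since $\sqrt d\le2p$, this proves (i).

For (ii), draw $z$ uniformly. Until the planner queries action $z$, it can be coupled with a run on the MDP with no hidden action, and that run is independent of $z$. It queries $z$ with probability at most $1/2$. An $H/4$-optimal policy has value above $H/2$ on $B_z$, so it plays $z$ with probability above $1/2$ at some point. A fixed policy does this for at most $p^2$ actions. The success probability is at most $1/2+p^2/N<2/3$.
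\end{proof}

The sample bound is $d^{\Omega(t)}$. Letting $t$ grow arbitrarily slowly shows that no radius $o(\eps H\sqrt d)$ permits planning with polynomially many samples.

The example also explains why Definition~\ref{def:good} includes randomised policies. Apart from $y_z$, which is never entered, all nonzero action gaps are at least $1/(p+t)$. So every deterministic $1/(2p)$-optimal policy has $Q^\pi=Q^*$ and is represented exactly.

\section{Positive result}\label{sec:pos}
A constant multiple of $\eps H\sqrt d$ is a large enough radius.

\begin{theorem}\label{thm:disc}
Let $\eps,\xi\in(0,1)$ and $\delta=5000\lambda\eps H$, and suppose the features are $(\eps,\delta)$-good. There is a planner that uses $\tilde O(\lambda q^2H^4/\eps^2)$ samples and returns a deterministic $\delta$-optimal policy with probability at least $1-\xi$. In particular, radius and error $O(\eps H\sqrt d)$ are achieved with $\tilde O(d^{5/2}H^4/\eps^2)$ samples.
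\end{theorem}

The proof rests on a fact about value functions that does not involve features.

\begin{lemma}\label{lem:line}
For every policy $\pi$ and $\delta>0$ there is a $G\in\R^S$ with the following property. Whenever $t\in[1,2]$ and $(t-1)\alpha(\pi)\le\delta/(2H)$, the vector $V^\pi+tG$ is the value function of a $\delta$-optimal policy.
\end{lemma}

\begin{proof}
Let $F=V^*-V^\pi\ge0$. By contraction, the optimal stopping equation
\[
G=\max(F-\delta/2,\ \gamma P_\pi G)
\]
has a solution. Put $V_t=V^\pi+tG$. Then $r_\pi+\gamma P_\pi V_t=V^\pi+t\gamma P_\pi G\le V_t$, with equality except possibly at states where $G=F-\delta/2$.

Let $\pi^*$ be optimal and put
\[
\Delta=r_{\pi^*}+\gamma P_{\pi^*}V^\pi-V^\pi=F-\gamma P_{\pi^*}F\le\alpha(\pi)\,.
\]
Since $G\ge F-\delta/2$ everywhere, at the exceptional states
\[
r_{\pi^*}+\gamma P_{\pi^*}V_t-V_t=\Delta+t(\gamma P_{\pi^*}G-G)\ge\frac{t\delta}{2H}-(t-1)\Delta\ge0\,.
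\]
Hence some statewise mixture $\pi_t$ of $\pi$ and $\pi^*$ satisfies $V_t=r_{\pi_t}+\gamma P_{\pi_t}V_t$, so $V_t=V^{\pi_t}$. Finally, $V^*-V_t\le F-t(F-\delta/2)\le\delta$.
\end{proof}

Take the largest permitted $t$. Then $Q^\pi=(tQ^{\pi_1}-Q^{\pi_t})/(t-1)$. Since $e$ is a seminorm, $(\eps,\delta)$-good features satisfy
\begin{equation}\label{eq:rel}
e(Q^\pi)\le3\eps\max\big(1,\ 2H\alpha(\pi)/\delta\big)\qquad\text{for every policy }\pi\,.
\end{equation}
For poor policies this is far larger than $\eps$. It is, however, small compared to the best available improvement, and the algorithm is designed to need nothing more.

\medskip\noindent\textbf{Algorithm 1.} Start from any deterministic policy $\pi_1$. For $k=1,\ldots,K$, where $K=\lceil15\lambda qH\log_2^2(2qH/\eps)\rceil$:
\begin{enumerate}
\item[(1)] For each $x\in\cC$, let $Y_k(x)$ be the average discounted return of $m$ roll-outs of $\pi_k$ from $x$, each of length $n$, where
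\[
m=\lceil2H^2\log(2Kq/\xi)/\eps^2\rceil\,,\qquad n=\lceil H\log(2H/\eps)\rceil\,.
\]
\item[(2)] Let $\hat Q_k$ minimise $\max_{x\in\cC}|\hat Q_k(x)-Y_k(x)|$ over the range of $\Phi$.
\item[(3)] Let $\hat\Delta_k(s)=\max_a\hat Q_k(s,a)-\hat Q_k(s,\pi_k(s))$ and $\hat\alpha_k=\max_s\hat\Delta_k(s)$.
\item[(4)] Let $\pi_{k+1}$ be greedy for $\hat Q_k$ where $\hat\Delta_k(s)\ge\hat\alpha_k/4$, and equal to $\pi_k$ elsewhere.
\end{enumerate}

The algorithm uses $Kqmn=\tilde O(\lambda q^2H^4/\eps^2)$ samples. Write $Q_k=Q^{\pi_k}$ and $\alpha_k=\alpha(\pi_k)$. By Hoeffding's inequality and a union bound, with probability at least $1-\xi$ we have $|Y_k-Q_k|\le\eps$ on $\cC$ for all $k$. We work on this event from now on.

On $\cC$, both $\hat Q_k$ and the best uniform approximation of $Q_k$ are within $e(Q_k)+\eps$ of $Y_k$. Applying \eqref{eq:core} to their difference gives
\begin{equation}\label{eq:fit}
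\|\hat Q_k-Q_k\|\le3\lambda\big(e(Q_k)+\eps\big)\,.
\end{equation}
Call a policy \emph{legible} if $e(Q^\pi)+\eps\le\alpha(\pi)/(120\lambda)$.

\begin{lemma}\label{lem:iter}
At least one of $\pi_1,\ldots,\pi_K$ is not legible.
\end{lemma}

\begin{proof}
Suppose all are legible. Then $120\lambda\eps\le\alpha_k\le H$, and by \eqref{eq:fit} every advantage of $\pi_k$ is estimated to within $\alpha_k/20$. Each switch has true advantage at least $0.95\alpha_k/4-0.05\alpha_k>0$, so $f_k=Q_{k+1}-Q_k\ge0$ by policy improvement. Moreover, in every state,
\[
\max_aQ_k(s,a)-Q_k(s,\pi_{k+1}(s))\le1.05\alpha_k/4+0.05\alpha_k\le\alpha_k/3\,.
\]
Therefore $\alpha_{k+1}\le\alpha_k/3+\|f_k\|$.

Call a step $k<K$ \emph{long} if $\alpha_{k+1}>\alpha_k/2$. In a long step, $\|f_k\|\ge(\alpha_k+\alpha_{k+1})/9$. On the other hand, \eqref{eq:core} and legibility give
\[
\|f_k\|\le\lambda\max_{\cC}f_k+2\lambda e(f_k)\le\lambda\max_{\cC}f_k+(\alpha_k+\alpha_{k+1})/60\,.
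\]
Hence $\max_{\cC}f_k\ge\alpha_k/(12\lambda)\ge\eps$.

The potential $\Psi_k=\sum_{x\in\cC}(Q^*-Q_k)(x)$ is nonnegative and nonincreasing, with $\Psi_1\le qH$ and $\Psi_k\le qH\alpha_k$. A long step thus requires $\Psi_k\ge\eps$ and multiplies the potential by at most $1-1/(12\lambda qH)$. So there are at most $1+12\lambda qH\log(qH/\eps)$ long steps. Every other step halves $\alpha_k$, which can happen at most $\log_2(H/\eps)$ times in a row. Together these give $K\le14\lambda qH\log_2^2(2qH/\eps)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
Return the iterate with the smallest $\hat\alpha_k$. Let $\eta=\delta/(2H)=2500\lambda\eps$. By \eqref{eq:rel}, every policy satisfies
\[
e(Q^\pi)+\eps\le\max(\eta,\alpha(\pi))/(120\lambda)\,.
\]
By Lemma~\ref{lem:iter}, some iterate has $\alpha_k<\eta$. By \eqref{eq:fit}, $|\hat\alpha_k-\alpha_k|\le\max(\eta,\alpha_k)/20$ for all $k$. The returned policy therefore has $\hat\alpha_k\le1.05\eta$, hence $\alpha_k\le2\eta$, and it is $\delta$-optimal.
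\end{proof}

\paragraph{Discussion}
The quantity $\eps H\sqrt d$ now has two meanings. It is the best accuracy available when all policies are represented (Weisz et al., 2022), and it is the radius at which the features become useful. Between the constants in Theorems~\ref{thm:neg} and~\ref{thm:disc}, the achievable error falls from order $H$ to order $\eps H\sqrt d$.

\paragraph{Feature-dependent bounds}
The proof uses the core set only through \eqref{eq:core}. The best $\lambda$ for a given $q$ is the quantity $\lambda_q(\Phi)$ that Lattimore et al.\ (2020) show to govern estimation in bandits. Theorems~\ref{thm:disc} and~\ref{thm:avg} both hold with this value.

\section{Average reward}\label{sec:avg}
We now assume the MDP is weakly communicating, so that the optimal gain (long-run average reward) $g^*$ does not depend on the initial state. Call a policy \emph{fully mixed} if it gives every action positive probability in every state. Such a policy has one recurrent class. Its gain $g$ and bias $h$ are determined, up to adding a constant to $h$, by
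\[
h+g=r_\pi+P_\pi h
\]
(Puterman, 1994, Chapter~8). Its action-value function is $r-g+Ph$. In this section the features are called $(\eps,\delta)$-good if $e(r+Ph)\le\eps$ for every fully mixed policy with gain at least $g^*-\delta$.

Some bound on the time scale is needed. The diameter is the largest, over pairs of states, of the smallest expected time in which one can be reached from the other (Jaksch et al., 2010).

\begin{assumption}\label{ass:D}
The planner knows a $D\ge1$ such that either (a) the diameter is at most $D$, or (b) the bias of every fully mixed policy has span at most $D$.
\end{assumption}

\paragraph{Related work}
Abbasi-Yadkori et al.\ (2019) and Wei et al.\ (2021) study linear action-value functions online, assuming that all policies mix quickly and excite the features. Uniform mixing implies (b). Wei et al.\ (2021) remove the mixing assumption when the transitions and rewards are themselves linear. The error bound of Arda and Eryilmaz (2026) for policy mirror descent involves change-of-measure coefficients. In tabular problems the span of the optimal bias controls the sample complexity, through a reduction to discounting (Zurek and Chen, 2024).

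\begin{theorem}\label{thm:avg}
Let $\eps>0$ and $\delta=5000\lambda\eps\le1$. Suppose Assumption~\ref{ass:D} holds and the features are $(\eps,\delta)$-good. There is a planner that uses $\operatorname{poly}(q,D,1/\eps,\log(1/\xi))$ samples and, with probability at least $1-\xi$, returns a deterministic policy whose gain is at least $g^*-\delta$ from every state.
\end{theorem}

With an optimal design the error is $O(\eps\sqrt d)$, free of $D$ and of logarithms. The order is optimal even with one state. Give action $j$ of Section~\ref{sec:neg} the features $\one_{B_j}$ and the reward $2\delta\one\{j=z\}$. All policies are then represented with error $2\delta t/\sqrt d$, and achieving gain $g^*-\delta$ takes $\Omega(d^{(t+1)/2})$ samples.

One might expect the span of the optimal bias to suffice in place of $D$, as it does for tabular problems. It does not. The following is proved in Appendix~\ref{app:span}.

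\begin{theorem}\label{thm:span}
For every $n$ there is a family of unichain MDPs with $3n$ states and two actions, sharing five features, in which the optimal bias has span $1$ and the action-value function of every policy is exactly linear. Any planner that returns a policy with gain above $g^*-1/4$ with probability at least $2/3$ on each of them needs more than $n/20$ samples.
\end{theorem}

\paragraph{Why discounting is not immediate}
Without mixing, the functions that the features represent cannot be estimated. Consider two states that are left with tiny probabilities $p$ and $p'$, with a unit reward collected on the way from either to the other. Their biases differ by about $(p-p')/(p+p')$, and short roll-outs say nothing about this ratio. Discounted values can be estimated, but need not be close to the bias at any affordable horizon. We show that the features nevertheless approximate them well enough for Algorithm~1.

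Set
\[
\omega=\frac{\eps\delta}{40D}\,,\qquad H=4\omega^{-6}\,,\qquad\gamma=1-1/H\,.
\]
The symbols $V^\pi$, $Q^\pi$ and $\alpha(\pi)$ keep their discounted meanings. For a policy $\pi$, let $\ell=V^\pi/H\in[0,1]^S$, with extreme values $\lmin$ and $\lmax$. The vector $v=\gamma V^\pi$ satisfies
\begin{equation}\label{eq:v}
Q^\pi=r+Pv\,,\qquad r_\pi+P_\pi v=v+\ell\,.
\end{equation}
Summing the second identity along a trajectory shows that the gain of $\pi$ is at least $\lmin$ from every state. The next proposition replaces \eqref{eq:rel} and is proved in Appendix~\ref{app:key}.

\begin{proposition}\label{prop:key}
Under the hypotheses of Theorem~\ref{thm:avg}, every policy $\pi$ satisfies:
\begin{enumerate}
\item[(i)] If $\lmax<g^*-\delta/2$ or $\spn(\ell)>\omega$, then $\alpha(\pi)\ge\delta/2$ and $e(Q^\pi)\le35\eps\alpha(\pi)/\delta$.
\item[(ii)] If $\lmax>g^*-7\delta/8$, then $e(Q^\pi)\le2\omega H$.
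\end{enumerate}
\end{proposition}

Part (i) drives the algorithm to a near-optimal policy. After that its estimates may be misleading, and part (ii) is used to recognise a good iterate.

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Run Algorithm~1 and return the iterate that maximises $J_k=\min_{s,a}\hat Q_k(s,a)/H$. Every policy satisfies
\[
H\lmin-1\le\min Q^\pi\le H\lmin\,,\qquad\max Q^\pi\le H\lmax+1\,.
\]
So by (ii) and \eqref{eq:fit}, any iterate with $\lmax>g^*-7\delta/8$ has
\begin{equation}\label{eq:score}
|J_k-\lmin|\le3\lambda(2\omega+\eps/H)+1/H\le10\lambda\omega\le\delta/100\,.
\end{equation}
A policy covered by (i) has $e(Q^\pi)+\eps\le37\eps\alpha(\pi)/\delta$ and is legible. By Lemma~\ref{lem:iter}, some iterate therefore has $\lmax\ge g^*-\delta/2$ and $\spn(\ell)\le\omega$. By \eqref{eq:score} its score is at least $g^*-0.6\delta$, and so is the score of the returned iterate $\pi_k$.

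There is a point of $\cC$ where $\hat Q_k\le Y_k$, since otherwise subtracting a constant would improve the fit. Thus the returned iterate has $HJ_k\le H\lmax+2$, which gives $\lmax>g^*-7\delta/8$. Now \eqref{eq:score} applies to it, and $\lmin\ge g^*-\delta$.
\end{proof}

\section{Conclusions}
Which policies must a good representation represent? For planning with a generative model, it is enough to represent those within the error the planner must suffer anyway. This holds with and without discounting. With discounting, no essentially smaller neighbourhood will do. Without it, mixing is unnecessary, but a bound on the optimal bias alone is too weak.

Several limitations remain. The polynomial in Theorem~\ref{thm:avg} has high degree, and Theorem~\ref{thm:disc} uses a factor of $d^{3/2}$ more samples than the best bound of Weisz et al.\ (2022) for features that represent all policies. The algorithm scans all the features, so only its sample complexity is independent of $S$ and $A$. Theorem~\ref{thm:neg} uses many actions, and we do not know the threshold with two. Finally, Theorem~\ref{thm:span} concerns planners that commit to a policy, and does not cover those that keep sampling while they act.

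\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Y. Abbasi-Yadkori, P. Bartlett, K. Bhatia, N. Lazi\'c, Cs. Szepesv\'ari and G. Weisz. Politex: Regret bounds for policy iteration using expert prediction. ICML, 2019.

E. Arda and A. Eryilmaz. Sharp convergence and sample complexity of policy mirror descent for average-reward MDPs. arXiv:2610.04117, 2026.

R. Dadashi, A. Ali Ta\"iga, N. Le Roux, D. Schuurmans and M. Bellemare. The value function polytope in reinforcement learning. ICML, 2019.

S. Du, S. Kakade, R. Wang and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.

T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. JMLR, 2010.

W. Kautz and R. Singleton. Nonrandom binary superimposed codes. IEEE Transactions on Information Theory, 1964.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. Canadian Journal of Mathematics, 1960.

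T. Lattimore, Cs. Szepesv\'ari and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.

H. Liu, A. Tajdini, A. Wagenmaker and C.-Y. Wei. Corruption-robust linear bandits: Minimax optimality and gap-dependent misspecification. NeurIPS, 2024.

M. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.

M. Todd. \emph{Minimum-Volume Ellipsoids: Theory and Algorithms}. SIAM, 2016.

Y. Wang, R. Wang and S. Kakade. An exponential lower bound for linearly realizable MDPs with constant suboptimality gap. NeurIPS, 2021.

C.-Y. Wei, M. Jafarnia-Jahromi, H. Luo and R. Jain. Learning infinite-horizon average-reward MDPs with linear function approximation. AISTATS, 2021.

G. Weisz, P. Amortila and Cs. Szepesv\'ari. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. ALT, 2021.

G. Weisz, A. Gy\"orgy, T. Kozuno and Cs. Szepesv\'ari. Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs. NeurIPS, 2022.

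G. Weisz, A. Gy\"orgy and Cs. Szepesv\'ari. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. NeurIPS, 2023.

D. Yin, B. Hao, Y. Abbasi-Yadkori, N. Lazi\'c and Cs. Szepesv\'ari. Efficient local planning with linear function approximation. ALT, 2022.

M. Zurek and Y. Chen. Span-based optimal sample complexity for weakly communicating and general average reward MDPs. NeurIPS, 2024.
\par}

\appendix

\section{Proof of Proposition~\ref{prop:key}}\label{app:key}
The hypotheses of (i) and (ii) are open conditions on $\pi$ and the conclusions are closed. We may therefore assume that $\pi$ is fully mixed. Write $\alpha=\alpha(\pi)$ and $T_\pi h=r_\pi+P_\pi h$. Let $T_+h$ and $T_-h$ be the maximum and minimum of $r+Ph$ over actions.

Put $E(h)=e(r+Ph)$, so that the quantity to bound is $E(v)$. Adding a constant to $h$ does not change $E(h)$, and
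\begin{equation}\label{eq:affine}
E\Big(\sum_ic_ih_i+f\Big)\le\sum_i|c_i|E(h_i)+\|f\|\qquad\text{whenever }\sum_ic_i=1\,.
\end{equation}
The plan is to write $v$, up to a remainder, as an affine combination of biases of near-optimal policies.

\paragraph{Span bounds}
The stochastic matrix $R=(1-\gamma)(I-\gamma P_\pi)^{-1}$ satisfies
\begin{equation}\label{eq:R}
Rr_\pi=\ell\,,\qquad R(I-P_\pi)=(I-RP_\pi)/H\,.
\end{equation}
Under (b), applying $R$ to $r_\pi=g+(I-P_\pi)h$ gives $H\spn(\ell)\le2D$. In general, \eqref{eq:v} gives
\begin{equation}\label{eq:drift}
T_+v\le v+\lmax+\alpha\,.
\end{equation}
This implies $g^*\le\lmax+\alpha$. It also shows that no action increases $v$ by more than $1+\alpha$ in expectation. Under (a), following the fastest route between two states therefore gives $\spn(v)\le D(1+\alpha)$. In both cases, for any $\gamma\ge1/2$ and any policy,
\begin{equation}\label{eq:span}
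\spn(v)\le H\spn(\ell)\le2D(1+\alpha)\,.
\end{equation}
Apply this to discounted optimal policies, for which $\alpha=0$, and let $\gamma\to1$ along a subsequence. We obtain an $h^*$ with $T_+h^*=h^*+g^*$ and $0\le h^*\le2D$. Let $\pi^*$ be greedy for $h^*$.

\paragraph{Obstacle problems}
For vectors $L\le U$ and $f$, let $\cO(L,U,f)$ be the least fixed point of
\[
h\mapsto\min\big(U,\max(L,f+P_\pi h)\big)\,.
\]
This is the classical equation of a stopping game. The least fixed point is the increasing limit of the iterates started at $L$, which gives two properties.
\begin{enumerate}
\item[(O1)] $\cO$ is nondecreasing in each argument, and $\cO(L,U,f)\le w$ whenever $w\ge\max(L,f+P_\pi w)$.
\item[(O2)] $\cO(L+u,U+u,f+u-P_\pi u)=\cO(L,U,f)+u$ for every vector $u$.
\end{enumerate}

\begin{lemma}\label{lem:real}
Let $g\ge g^*-\delta$ and $h=\min(U,\max(L,T_\pi h-g))$, where $L\le U\le\infty$. Suppose $T_+L>L+g$ wherever $h=L$, and $T_-U<U+g$ wherever $h=U$. Then $E(h)\le\eps$.
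\end{lemma}

\begin{proof}
At a state where $T_\pi h<h+g$ we have $h=L$, so $T_+h\ge T_+L>h+g$. Where $T_\pi h>h+g$ we have $h=U$, so $T_-h<h+g$. In either case, mixing $\pi$ with a single action achieves equality and keeps positive weight on $\pi$. The result is a fully mixed policy with gain $g$ and bias $h$.
\end{proof}

\paragraph{Nearly constant $\ell$}
The next lemma is the undiscounted version of Lemma~\ref{lem:line}.

\begin{lemma}\label{lem:flat}
If $\lmax<g^*-\delta/2$ and $\spn(\ell)\le\omega$, then $\alpha\ge\delta/2$ and $E(v)\le11\eps\alpha/\delta$.
\end{lemma}

\begin{proof}
The first claim follows from $g^*\le\lmax+\alpha$. Let $F=h^*-v$, so that $\spn(F)\le10D\alpha/\delta$ by \eqref{eq:span}. Let $\rho=\delta/4$ and $\zeta=g^*-\rho-\lmax\ge\rho$. For $t\ge1$ define
\[
c_t=\zeta+(\lmax-\ell)/t\,,\qquad G_t=\cO(F,\max F,-c_t)\,,
\]
\[
h_t=v+tG_t\,,\qquad g_t=\lmax+t\zeta\ge g^*-\rho\,.
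\]
Since $c_t>0$, the upper obstacle plays no role and $G_t=\max(F,P_\pi G_t-c_t)$. By \eqref{eq:v},
\[
h_t=\max(L_t,T_\pi h_t-g_t)\,,\qquad\text{where }L_t=th^*-(t-1)v\,.
\]
By \eqref{eq:drift},
\[
T_{\pi^*}L_t\ge L_t+tg^*-(t-1)(\lmax+\alpha)=L_t+g_t+t\rho-(t-1)\alpha\,.
\]
Fix $t=1+\rho/\alpha$. Lemma~\ref{lem:real} gives $E(h_1)\le\eps$ and $E(h_t)\le\eps$.

It remains to compare $G_t$ with $G_1$. Let $x=\min(1,(1-1/t)\omega/\zeta)$, so that $(1-x)c_1\le c_t\le c_1$. The vector $w=(1-x)G_1+x\max F$ satisfies $w\ge\max(F,P_\pi w-c_t)$. By (O1), $0\le G_t-G_1\le x\spn(F)$. Now apply \eqref{eq:affine} to
\[
v=\frac{th_1-h_t}{t-1}+\frac t{t-1}(G_t-G_1)\,.
\]
This gives $E(v)\le\eps(1+8\alpha/\delta)+\omega\spn(F)/\zeta\le10\eps\alpha/\delta+\eps\alpha/\delta$.
\end{proof}

\paragraph{Varying $\ell$}
Until the final paragraph of this appendix, assume $\spn(\ell)>\omega$. This is impossible under (b), so the diameter is at most $D$. Let
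\[
M=\omega^{-3}\,,\qquad\Gamma=\frac{\eps\omega H}{4D}\,,\qquad u=v-\min v\,.
\]
By \eqref{eq:span}, $\alpha\ge\omega H/(4D)\ge1$. Using also $40D\omega\le\eps\le1$,
\begin{equation}\label{eq:params}
\Gamma\le\min(\eps\alpha,\omega H)\,,\qquad\frac{32\eps DH}M\le\frac\Gamma2\,,\qquad\frac{19M}\omega\le\frac\Gamma2\,.
\end{equation}

We recover $u$ by shifting both obstacles by a multiple of it. For a single gain $g$ the solution need not follow the shift, but on average over $g$ it does.

\begin{lemma}\label{lem:avg}
Let $-2M\le L\le U\le2M$, $t>0$ and $\omega/3\le g_+-g_-\le1$. Suppose that
\[
h_{g,\tau}=\cO(L-\tau u,\ U-\tau u,\ r_\pi-g)
\]
satisfies $E(h_{g,\tau})\le\eps$ for all $g\in[g_-,g_+]$ and $\tau\in\{0,t\}$. Then $E(v)\le2\eps/t+\Gamma/2$.
\end{lemma}

\begin{proof}
By \eqref{eq:v}, $\|u-P_\pi u\|=\|r_\pi-\ell\|\le1$. So (O1) and (O2) give
\[
h_{g+t,0}\le h_{g,t}+tu\le h_{g-t,0}\,.
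\]
Let $n=\lceil(g_+-g_-)/t\rceil$, and let $\bar h_\tau$ be the average of $h_{g,\tau}$ over $g=g_-+jt$ for $0\le j<n$. Subtract $h_{g,0}$ from the display and average. The outer sums telescope, so
\[
\|\bar h_t+tu-\bar h_0\|\le4M/n\le12Mt/\omega\,.
\]
Since $\|\bar h_0\|\le2M$, the vector $u$ is within $14M/\omega$ of $(1+1/t)\bar h_0-\bar h_t/t$. The claim follows from \eqref{eq:affine} and \eqref{eq:params}.
\end{proof}

To choose the obstacles, consider $w_g=\cO(0,M,r_\pi-g)$, which is nonincreasing in $g$. If $w_g>0$ everywhere, then $r_\pi-g\ge(I-P_\pi)w_g$, and \eqref{eq:R} gives $\ell\ge g-M/H$. Symmetrically, if $w_g<M$ everywhere, then $\ell\le g+M/H$. Since $M/H<\omega/3$,
\begin{equation}\label{eq:touch}
\min w_g=0\ \text{ if }g\ge\lmin+\omega/3\,,\qquad\max w_g=M\ \text{ if }g\le\lmax-\omega/3\,.
\end{equation}

\begin{lemma}\label{lem:two}
Let $g^*-\delta\le g_-<g_+\le1$ with $\omega/3\le g_+-g_-\le1$. If $\min w_{g_-}=0$ and $\max w_{g_+}=M$, then $E(v)\le\Gamma$.
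\end{lemma}

\begin{proof}
By monotonicity there are states $y,z$ with $w_g(y)=0$ and $w_g(z)=M$ for all $g\in[g_-,g_+]$. Let $m_y,m_z\in[0,D]^S$ be the smallest expected hitting times of these states. We apply Lemma~\ref{lem:avg} with
\[
\mu=\frac M{8D}>4\,,\qquad t=\frac\mu{2H}\,,\qquad L=-\mu m_z\,,\qquad U=M+\mu m_y\,.
\]
We have $0\le\tau u\le\mu/2$, so the shifted obstacles are within $M/4$ of $0$ and $M$. By (O1) and (O2), $\|h_{g,\tau}-w_g\|\le M/4$. Thus $h_{g,\tau}$ meets neither the lower obstacle at $z$ nor the upper obstacle at $y$.

At every state other than $z$, some action reduces $m_z$ by one in expectation, so
\[
T_+(L-\tau u)\ge L-\tau u+\mu/2\,.
\]
Likewise $T_-(U-\tau u)\le U-\tau u+1-\mu/2$ at every state other than $y$. Since $|g|\le1$, Lemma~\ref{lem:real} gives $E(h_{g,\tau})\le\eps$. Lemma~\ref{lem:avg} now yields $E(v)\le32\eps DH/M+\Gamma/2\le\Gamma$.
\end{proof}

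\begin{lemma}\label{lem:one}
If $\max w_{g^*-\delta/2}<M$, then $E(v)\le33\eps\alpha/\delta$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:avg} with
\[
[g_-,g_+]=[g^*-\delta/2,\ g^*-\delta/4]\,,\quad t=\frac\delta{8(1+\alpha)}\,,\quad L=h^*\,,\quad U=2M\,.
\]
By \eqref{eq:span}, $0\le\tau u\le D$. The hypothesis implies $w_{g_-}\ge\max(0,T_\pi w_{g_-}-g_-)$. Hence (O1) gives $h_{g,\tau}\le w_{g_-}+2D<2M-D$, and the upper obstacle is never met. By \eqref{eq:drift}, $P_{\pi^*}u\le u+1+\alpha$, so
\[
T_{\pi^*}(h^*-\tau u)\ge h^*-\tau u+g^*-\delta/8>h^*-\tau u+g\,.
\]
Lemma~\ref{lem:real} gives $E(h_{g,\tau})\le\eps$. Therefore $E(v)\le16\eps(1+\alpha)/\delta+\Gamma/2\le33\eps\alpha/\delta$.
\end{proof}

\paragraph{Combining the cases}
If $\spn(\ell)\le\omega$, then (i) is Lemma~\ref{lem:flat}, and (ii) follows from $e(Q^\pi)\le\spn(Q^\pi)\le1+\omega H$.

Suppose $\spn(\ell)>\omega$, so that $\alpha\ge1$. If $\lmax>g^*-7\delta/8$, then by \eqref{eq:touch} Lemma~\ref{lem:two} applies to the interval $[\lmax-2\omega/3,\ \lmax-\omega/3]$. So $E(v)\le\Gamma$, and \eqref{eq:params} gives both (i) and (ii).

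If $\lmax\le g^*-7\delta/8$, only (i) is needed. By \eqref{eq:touch}, $\min w_{g^*-3\delta/4}=0$. Either $\max w_{g^*-\delta/2}=M$ and Lemma~\ref{lem:two} applies to $[g^*-3\delta/4,\ g^*-\delta/2]$, or Lemma~\ref{lem:one} applies. Each gives (i). \qed

\section{Proof of Theorem~\ref{thm:span}}\label{app:span}
The states are $x_i$, $y_{i,0}$ and $y_{i,1}$ for $1\le i\le n$, and the actions are $0$ and $1$. The MDP depends on a hidden index $z$ and a hidden bit $b$.
\begin{itemize}
\item Action $a$ at $x_i$ earns $1$ and moves to $y_{i,a}$.
\item Either action at $y_{z,c}$ earns $\one\{c=b\}$ and moves to $x_z$.
\item For $i\ne z$, either action at $y_{i,c}$ earns $1$. It moves to $y_{z,c}$ with probability $1/(n(i-z)^2)$ and otherwise stays.
\end{itemize}
Every policy reaches $x_z$ from every state, so the MDP is unichain. The gain of $\pi$ is $g=(1+\pi(b\mid x_z))/2$, and $g^*=1$. With the normalisation $h(x_z)=g$, the bias satisfies
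\[
h(y_{i,c})=(1-g)\,n(i-z)^2+\one\{c=b\}\,.
\]
The action value is $h(y_{i,c})$ at $(y_{i,c},a)$ and $1-g+h(y_{i,a})$ at $(x_i,a)$. These are linear in the features $(1,i,i^2,c,0)$ and $(1,i,i^2,a,1)$ respectively, which do not depend on $z$ or $b$. The policy that always plays $b$ solves the optimality equation, and its bias takes values in $\{0,1\}$.

Draw $z$ and $b$ uniformly. Couple the planner with a run on the MDP in which every $y_{i,c}$ is absorbing with reward $1$. Each query of that run receives a different answer in the true MDP with probability at most $2/n$. With at most $n/20$ samples, the two runs therefore differ with probability at most $1/10$. The output of the reference run is independent of $(z,b)$, so it has $\pi(b\mid x_z)>1/2$ with probability at most $1/2$. Hence the gain exceeds $3/4$ with probability at most $3/5<2/3$. \qed

\end{document}
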